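# Universal intermediate deviations for the eigenvalue counts of complex random matrices with a large Gaussian component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ matrices $X=(sA+\sqrt{1-s^2}\,G)/\sqrt N$. Here $G$ is standard complex Gaussian, $A$ has i.i.d. sub-Gaussian entries with the same first and second moments as those of $G$, and $s$ is small but independent of $N$. Let $N_r$ be the number of eigenvalues in the centred disk of fixed radius $0<r<1$. We prove that the intermediate deviation regime $N_r-Nr^2=O(\sqrt N)$, known for the Ginibre ensemble, holds for $X$ with the same rate function. In this regime we compute $\mathrm{Prob}(N_r=K)$ up to a factor $1+o(1)$. The entry law appears only in a bounded prefactor, through its fourth cumulant. The cubic tail is also universal in this class, for all deviations between the orders $\sqrt N$ and $N$. These results follow from a pointwise two-sided comparison, at every finite $N$, between the joint eigenvalue density of $X$ and that of the Ginibre ensemble.

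## I. Introduction

The full counting statistics of a random matrix is the distribution of the number $N_D$ of its eigenvalues in a domain $D$. For complex spectra the reference model is the complex Ginibre ensemble, whose eigenvalues have joint density proportional to

$$\prod_{i<j}|z_i-z_j|^2\prod_{i=1}^N e^{-N|z_i|^2}.\tag{1}$$

This density also describes a two-dimensional Coulomb gas and free fermions in a rotating trap. We denote the law by $\mathbb P_0$. We write $N_r$ for the count in the disk $|z|\le r$, with $0<r<1$, and set $P^0_r(K,N)=\mathbb P_0(N_r=K)$.

Lacroix-A-Chez-Toine, Monroy Garzón, Hidalgo Calva, Pérez Castillo, Kundu, Majumdar and Schehr [1] showed that $K-Nr^2$ has three scales. The fluctuations are Gaussian at the scale $N^{1/4}$. At the scale $N$ they obey the large deviation form of Ref. [2], which is cubic near its minimum. The two are joined by an intermediate regime $K=Nr^2+\sqrt{2N}\,rx$, in which $\ln P_r^0\approx-\sqrt{2N}\,r\,\Psi_I(x)$. With $F_\mu(t)=\ln[1+\frac12(e^\mu-1)\,\mathrm{erfc}(t)]$, the rate function is given by

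$$\chi(\mu)=\int_0^\infty(F_\mu+F_{-\mu})\,dt,\qquad \Psi_I(x)=\max_{\mu\in\mathbb R}\{\mu x-\chi(\mu)\}.\tag{2}$$

It behaves as $\sqrt{\pi/2}\,x^2$ near zero and as $|x|^3/3$ at infinity. The corresponding exponents for Coulomb systems go back to Jancovici, Lebowitz and Manificat [3].

Fenzl and Lambert [4] and Charlier [5] proved sharper versions of this result. We shall use the following case of Theorem 1.1 of Ref. [5]. Uniformly for $\mu$ in a complex neighbourhood of any real point,

$$\ln\mathbb E_0\,e^{\mu(N_r-Nr^2)}=\sqrt{2N}\,r\chi(\mu)+\chi_1(\mu)+O(N^{-1/2}),\tag{3}$$

$$\chi_1(\mu)=-\frac\mu2+4\int_0^\infty t\,(F_\mu-F_{-\mu})\,dt+\int_{-\infty}^\infty \frac{5t^2-1}{3}F_\mu'(t)\,dt.\tag{4}$$

Other works treat cumulants in smooth domains [6], the variance for general potentials [7], general radial potentials [8], and cumulants in the real Ginibre ensemble [9]. All these models are determinantal or Pfaffian.

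Much less is known for matrices with independent non-Gaussian entries. Tao and Vu [10] proved a central limit theorem in disks containing $N^{o(1)}$ eigenvalues, assuming four Gaussian moments. For macroscopic domains, Cipolloni, Erdős and Kolupaiev recently proved hyperuniformity [11] and then the Ginibre asymptotics of the variance [12], for a wide class of entry laws. These results concern typical fluctuations. The events of the intermediate regime have probability $e^{-c\sqrt N}$, so a comparison with a polynomially small additive error cannot detect them.

Does the intermediate regime survive when the entries are not Gaussian? We show that it does for

$$X=\frac{sA+\sqrt{1-s^2}\,G}{\sqrt N}.\tag{5}$$

Here $G$ has i.i.d. standard complex Gaussian entries and is independent of $A$. The entries of $A$ are i.i.d. copies of a variable $a$, and we assume throughout that

$$\mathbb Ea=\mathbb Ea^2=0,\qquad \mathbb E|a|^2=1,\qquad \mathbb Ee^{|a|^2/\Lambda^2}\le2,\qquad 0\le s\Lambda\le c_0,\tag{6}$$

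where $c_0>0$ is a small absolute constant. Neither $s$ nor the law of $a$ depends on $N$. This law may be discrete, for instance uniform on $\{\pm1,\pm i\}$, and its third and fourth moments need not be Gaussian. The entries of $\sqrt NX$ have fourth cumulant $\kappa_4=s^4(\mathbb E|a|^4-2)$. We write $\mathbb P$ for the law of the eigenvalues of $X$, and $P_r(K,N)=\mathbb P(N_r=K)$.

**Theorem 1.** *Assume (6), fix $0<r<1$, and put $\Delta=|K-Nr^2|$.*

*(a) There is a constant $C_r$ such that, for all $N$ and all $0\le K\le N$,*

$$\left|\ln\frac{P_r(K,N)}{P^0_r(K,N)}\right|\le C_r\left(1+\frac{\Delta^4}{N^2}\right).\tag{7}$$

*(b) Let $K=Nr^2+\sqrt{2N}\,rx$ and $\mu=\Psi_I'(x)$. As $N\to\infty$, uniformly for bounded $x$,*

$$P_r(K,N)=\frac{e^{-\sqrt{2N}\,r\Psi_I(x)+\chi_1(\mu)}}{\sqrt{2\pi\sqrt{2N}\,r\chi''(\mu)}}\;e^{\kappa_4\left[\mu r^2(1-r^2)+\frac12\mu^2r^4\right]}\,(1+o(1)).\tag{8}$$

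*(c) If $\Delta/\sqrt N\to\infty$ and $\Delta/N\to0$, then*

$$\ln P_r(K,N)=-\frac{\Delta^3}{6r^2N}\,(1+o(1)).\tag{9}$$

Thus, within the class (6), the Ginibre rate holds for all deviations of size $o(N)$. For large $|x|$ the exponent of the non-universal factor in (8) is asymptotic to $\kappa_4\Delta^4/(8N^2)$. The order of the error in (7) therefore cannot be lowered when $\kappa_4\ne0$. The two terms in that exponent agree with the corrections to the mean and variance of smooth linear statistics found in Ref. [13], evaluated formally at the indicator of the disk.

Theorem 1 rests on a comparison that involves no disk. Fix a smooth function $\vartheta$ with values in $[0,1]$, equal to $1$ on $[0,6]$ and to $0$ on $[7,\infty)$. Let $u(z)=z\,\vartheta(|z|)/7$. Write $S(f)=\sum_if(z_i)$ and $S^\circ(f)=S(f)-\mathbb E_0S(f)$. The quantity

$$\mathcal B(\mathbf z)=\sum_{j+k\ge1}2^{-j-k}\,|S^\circ(u^j\bar u^k)|^2+N\sum_{|z_i|>6}|z_i|^2\tag{10}$$

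depends only on smooth linear statistics and on far outliers.

**Theorem 2.** *Assume (6). There is an absolute constant $C$ such that the following hold for every $N$.*

*(a) The density $h=d\mathbb P/d\mathbb P_0$ satisfies, at every $\mathbf z\in\mathbb C^N$,*

$$|\ln h(\mathbf z)|\le C+C(s\Lambda)^2\,\mathcal B(\mathbf z).\tag{11}$$

*(b) For every bounded Borel function $\varphi:\mathbb C\to\mathbb R$,*

$$\left|\ln\mathbb E\,e^{S(\varphi)}-\ln\mathbb E_0\,e^{S(\varphi)}\right|\le C(1+\|\varphi\|_\infty^2).\tag{12}$$

*(c) Let $D$ be a Borel set such that $D$ and its complement have positive area, and let $0\le K\le N$. Let $\mu_K$ solve $\partial_\mu\ln\mathbb E_0e^{\mu N_D}=K$, where the right side is replaced by $1/2$ if $K=0$ and by $N-1/2$ if $K=N$. Then*

$$\left|\ln\mathbb P(N_D=K)-\ln\mathbb P_0(N_D=K)\right|\le C(1+\mu_K^2).\tag{13}$$

The mechanism is that an excess of order $\sqrt N$ in the disk, although very unlikely, leaves $\mathcal B$ of order one. To prove (11) we average the law of $A$ over unitary conjugations and expand it in Hermite polynomials. Such expansions in invariant polynomials are used in statistical inference, notably by Kunisky, Moore and Wein [14]. The lower bound comes from Borell's reverse hypercontractivity [15]. Our control of $\mathcal B$ adapts to the plane the Christoffel–Darboux variance bound of Pastur and Shcherbina (see Ref. [16]).

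Section II contains the finite $N$ analysis and proves Theorem 2. Section III takes the large $N$ limit and proves Theorem 1. Section IV lists what remains open. Two lemmas are proved in the appendices.

## II. Results for finite $N$

In this section and in the appendices, $C$ and $c$ are positive absolute constants whose values may change. The norm $\|\cdot\|$ of a matrix is its Frobenius norm.

### A. The tilted Ginibre gas

For bounded real $\varphi$, let $\mathbb P_\varphi\propto e^{S(\varphi)}\mathbb P_0$. This is a determinantal process. Its kernel $\mathcal K$ is the orthogonal projection onto the polynomials of degree less than $N$ in $L^2(w)$, where $dw=e^{-N|z|^2+\varphi}d^2z$.

If $\|\varphi\|_\infty\le2N$, every such polynomial $p$ satisfies

$$\int_{|z|>6}e^{N|z|^2/2}|p|^2\,dw\le e^{-N}\int|p|^2\,dw.\tag{14}$$

Indeed, for $\varphi=0$ the monomials are orthogonal for both integrals. If $\Gamma_k$ is a Gamma variable of shape $k$, the ratio of the integrals is therefore at most $\max_{k\le N}\mathbb E[e^{\Gamma_k/2};\Gamma_k>36N]\le4^Ne^{-9N}$. Restoring $\varphi$ costs a factor of at most $e^{4N}$.

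**Lemma 3.** *If $\|\varphi\|_\infty\le2N$, then $|\mathrm{Cov}_\varphi(S(f),S(\psi))|\le C\|f\|_{C^2}\|\psi\|_\infty$ for real $f$ and $\psi$.*

*Proof.* The covariance equals

$$\iint\psi(z)\,[f(z)-f(z')]\,|\mathcal K(z,z')|^2\,dw(z)\,dw(z').\tag{15}$$

Let $p$ be the orthonormal polynomial of degree $N-1$, and let $\pi=(1-\mathcal K)(zp)$. By (14), $\|\pi\|^2_{L^2(w)}\le38$. The operator $(1-\mathcal K)z\mathcal K$ has rank one, with kernel $\pi(z)\overline{p(z')}$. Computing its diagonal and its Hilbert–Schmidt norm gives

$$\int(z-z')|\mathcal K(z,z')|^2dw(z')=\pi(z)\overline{p(z)},\qquad \frac12\iint|z-z'|^2|\mathcal K|^2\,dw\,dw=\|\pi\|^2_{L^2(w)}.$$

Now expand $f(z')$ to first order around $z$ in (15). The first identity and its conjugate bound the linear terms. The second identity bounds the remainder. ∎

We also need some facts about counts. Under $\mathbb P_\varphi$, the variable $N_D$ is a sum of independent Bernoulli variables, whose parameters $\lambda_k$ are the eigenvalues of $\mathcal K1_D\mathcal K$ [17]. Let $V_\varphi=\sum_k\lambda_k(1-\lambda_k)$ be its variance. Then

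$$c(1+V_\varphi)^{-1/2}\le\max_K\mathbb P_\varphi(N_D=K)\le C(1+V_\varphi)^{-1/2}.\tag{16}$$

The lower bound follows from Chebyshev's inequality. The upper bound holds because the characteristic function has modulus at most $e^{-2V_\varphi\sin^2(\theta/2)}$.

For $\varphi=\mu_K1_D$, the lower bound in (16) holds at the given value $K$. For $0<K<N$ this is because an integer mean of a Bernoulli sum is a mode [18]. For $K=0$ and $K=N$ it follows from Markov's inequality.

The odds $\lambda_k/(1-\lambda_k)$ are the min–max values of $\int_D|p|^2dw\big/\int_{D^c}|p|^2dw$. Replacing $\varphi$ by $\varphi+\psi$ changes each of them by a factor of at most $e^{2\|\psi\|_\infty}$. The same is then true of $\lambda_k(1-\lambda_k)$, so $V_{\varphi+\psi}\ge e^{-2\|\psi\|_\infty}V_\varphi$.

**Proposition 4.** *Let $\mathbb Q=\mathbb P_\varphi$ and $b=\|\varphi\|_\infty$, or let $\mathbb Q=\mathbb P_0(\,\cdot\,|N_D=K)$ and $b=|\mu_K|$. In both cases $\mathbb E_{\mathbb Q}\,e^{c\mathcal B}\le e^{C(1+b^2)}$.*

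*Proof.* We first show that, for real $f$ with $\|f\|_{C^2}\le1$ and all real $t$,

$$\mathbb E_{\mathbb Q}\,e^{tS^\circ(f)}\le e^{C(1+b^2+t^2)}.\tag{17}$$

Since $|S^\circ(f)|\le2N$, this is trivial if $b>N$ or $|t|>N$. Suppose that $b,|t|\le N$, and take first $\mathbb Q=\mathbb P_\varphi$. Integrating Lemma 3 along $\theta\varphi$, $0\le\theta\le1$, gives $|\mathbb E_\varphi S^\circ(f)|\le Cb$. The second derivative of $\ln\mathbb E_\varphi e^{tS^\circ(f)}$ is $\mathrm{Var}_{\varphi+tf}S(f)$, which is at most $C$ by Lemma 3. This proves (17).

In the conditioned case put $\varphi=\mu_K1_D$, so that $\mathbb Q=\mathbb P_\varphi(\,\cdot\,|N_D=K)$. By (16) and the comparison of variances,

$$\mathbb E_{\mathbb Q}e^{tS^\circ(f)}=\mathbb E_\varphi e^{tS^\circ(f)}\;\frac{\mathbb P_{\varphi+tf}(N_D=K)}{\mathbb P_\varphi(N_D=K)}\le Ce^{|t|}\,\mathbb E_\varphi e^{tS^\circ(f)}.$$

So (17) holds again.

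Averaging (17) over a Gaussian $t$ of small variance gives $\mathbb E_{\mathbb Q}e^{cS^\circ(f)^2}\le e^{C(1+b^2)}$. Since $\|u^j\bar u^k\|_{C^2}\le C(j+k)^2$, the first sum in (10) is at most $C$ times a convex combination of such squares. By convexity it satisfies the required bound.

Let $\mathcal O$ be the second sum in (10). If $b\le N$, the inequality $\det(1+M)\le e^{\mathrm{tr}M}$ for $M\ge0$, together with (14), gives $\mathbb E_\varphi(e^{\mathcal O/2}-1)\le e^{Ne^{-N}}-1$. Conditioning multiplies this by at most $C\sqrt N$, so it stays bounded. If $b>N$, then $d\mathbb Q/d\mathbb P_0\le C\sqrt Ne^{2Nb}\le e^{Cb^2}$, and we use the case $\varphi=0$. The Cauchy–Schwarz inequality combines the two sums. ∎

### B. An exact formula for the joint density

Let $\gamma$ be the law of $G$. For a probability measure $\nu$ on matrices, let $T_\rho\nu$ be the density with respect to $\gamma$ of $\rho y+\sqrt{1-\rho^2}\,G$, where $y\sim\nu$. This is the Ornstein–Uhlenbeck semigroup. It is symmetric and satisfies $T_\rho T_{\rho'}=T_{\rho\rho'}$.

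Let $\mathbb V$ be the space of pairs $Y=(Y^+,Y^-)$ of complex $N\times N$ matrices, with $\|Y\|^2=\|Y^+\|^2+\|Y^-\|^2$. The unitary group acts on it by simultaneous conjugation. Put $\hat y=(y,y^*)$. These pairs form a real Euclidean space whose complexification is $\mathbb V$, and $\hat G$ is a standard Gaussian vector in that space.

The Hermite moments of $\nu$ are the tensors $H_d(\nu)=\mathbb E(\hat y+i\hat G)^{\otimes d}$, with $y\sim\nu$ independent of $G$. In particular $H_d(\gamma)=0$ for $d\ge1$. Mehler's formula gives

$$\langle T_\rho\nu,T_{\rho'}\nu'\rangle_{L^2(\gamma)}=\sum_{d\ge0}\frac{(\rho\rho')^d}{d!}\langle H_d(\nu),H_d(\nu')\rangle.\tag{18}$$

The norm $\|T_\rho\delta_y\|_2$ is at most a $y$-independent multiple of $e^{\rho^2\|y\|^2}$. Hence (18) is valid when $\int e^{\rho^2\|y\|^2}d\nu$ and its analogue for $\nu'$ are finite, as they will be below.

We use two conjugation-invariant measures. With $U$ an independent Haar unitary:

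- $\nu_A$ is the law of $UAU^*$.
- $\nu_{\mathbf z}$ is the law of $U(\sqrt N\,\mathrm{diag}\,\mathbf z+W)U^*$, where $W$ is strictly upper triangular with i.i.d. standard complex Gaussian entries.

By the Schur decomposition [19], $\nu_{\mathbf z}$ is the conditional law of $G$ given that $G/\sqrt N$ has spectrum $\mathbf z$, whichever ordering of the spectrum is used. So $\nu_{\mathbf z}$ is symmetric in $z_1,\dots,z_N$ almost everywhere, and by continuity everywhere.

The density $h$ is the conditional expectation of $T_s\nu_A$ given the spectrum. Therefore, whenever $s=\rho_1\rho_2/2$ with $0\le\rho_1,\rho_2<1$,

$$h(\mathbf z)=\int T_s\nu_A\,d\nu_{\mathbf z}=\langle f_1,T_{1/2}f_2\rangle,\qquad f_1=T_{\rho_1}\nu_A,\quad f_2=T_{\rho_2}\nu_{\mathbf z}.\tag{19}$$

This gives $h\le\|f_1\|_2\|f_2\|_2$.

For a lower bound we use Borell's inequality [15]. It states that $\|T_\rho f\|_q\ge\|f\|_p$ for $f\ge0$, $q<p<1$ and $\rho^2\le(1-p)/(1-q)$. Together with the reverse Hölder inequality it yields

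$$h\ge\|f_1\|_{1/2}\,\|T_{1/2}f_2\|_{-1}\ge\|f_1\|_{1/2}\,\|f_2\|_{1/2}.$$

For a probability density $f$, Hölder's inequality gives $\|f\|_{1/2}\ge\|f\|_2^{-2}$. We conclude that

$$|\ln h(\mathbf z)|\le\ln\|f_1\|_2^2+\ln\|f_2\|_2^2.\tag{20}$$

### C. Reduction to traces

Let $\Pi$ be the orthogonal projection onto conjugation-invariant tensors. Suppose that $H_d(\nu)=\Pi\,\mathbb EY^{\otimes d}$ for all $d$, for some random $Y\in\mathbb V$. Then (18) and Jensen's inequality give

$$\|T_\rho\nu\|_2^2\le\mathbb EJ(\rho Y),\qquad J(Y):=\sum_{d\ge0}\frac{\|\Pi Y^{\otimes d}\|^2}{d!}=\int e^{\langle UYU^*,Y\rangle}dU.\tag{21}$$

For a word $\omega\in\{+,-\}^\ell$ of length $\ell\ge1$, put $\tau_\omega(Y)=N^{-\ell/2}\,\mathrm{tr}(Y^{\omega_1}\cdots Y^{\omega_\ell})$. If the components of $Y$ and $Y'$ have operator norm at most $\Theta\sqrt N$, then

$$|\tau_\omega(Y)|\le N\Theta^\ell,\qquad|\tau_\omega(Y)-\tau_\omega(Y')|\le\ell\,\Theta^{\ell-1}\|Y-Y'\|.\tag{22}$$

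For $\Theta,B\ge1$, call $Y$ *$(\Theta,B)$-regular* if $Y=Y_0+Y_1$ with

$$\|Y_0^\pm\|_{\rm op}\le\Theta\sqrt N,\qquad|\tau_\omega(Y_0)|\le\Theta^\ell\sqrt B\ \text{ for all }\omega,\qquad\|Y_1\|^2\le\Theta^2B.$$

**Lemma 5.** *If $Y$ is $(\Theta,B)$-regular and $0\le\rho\Theta\le c$, then $J(\rho Y)\le e^{C\rho^2\Theta^2B}$.*

The proof is in Appendix A. The exponent is of order $B$, although $\|Y\|^2$ may be of order $N^2$.

Call a random $Y$ *tame* if its law satisfies a logarithmic Sobolev inequality with an absolute constant and $\mathbb E\|Y^\pm\|_{\rm op}\le C\sqrt N$. A tame $Y$ satisfies the Poincaré inequality and Gaussian concentration for Lipschitz functions [20]. In particular $\mathbb E(\|Y^\pm\|_{\rm op}/\sqrt N)^{2\ell}\le C^\ell$ for $\ell\le N$. With (22) this gives

$$\mathbb E|\tau_\omega(Y)|\le NC^\ell,\qquad\mathrm{Var}\,\tau_\omega(Y)\le C^\ell\qquad(\ell\le N).\tag{23}$$

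**Lemma 6.** *Let $Y$ be tame and $B\ge1$, and suppose that $|\mathbb E\tau_\omega(Y)|\le C^\ell\sqrt B$ for $\ell\le\ln N$. Let $Y_*$ be deterministic with $\|Y_*\|^2\le B$. Then $Y+Y_*$ is $(C,2B+2\delta^2)$-regular, where $\delta$ is random and $\mathbb Ee^{c\delta^2}\le C$. Consequently $\mathbb EJ(\rho(Y+Y_*))\le Ce^{C\rho^2B}$ for $0\le\rho\le c$.*

*Proof.* Let $\mathcal G$ be the compact set of $Y_0$ with $\|Y_0^\pm\|_{\rm op}\le\Theta\sqrt N$ and $|\tau_\omega(Y_0)|\le\Theta^\ell\sqrt B$ for $\ell\le\ln N$. By (23), Chebyshev's inequality and a union bound, $Y\in\mathcal G$ with probability at least $1/2$ when $\Theta$ is a large constant. For $\ell>\ln N$, every $Y_0\in\mathcal G$ satisfies $|\tau_\omega(Y_0)|\le N\Theta^\ell\le(e\Theta)^\ell$.

Take $\delta=\mathrm{dist}(Y,\mathcal G)$. Then $Y+Y_*$ is $(e\Theta,2B+2\delta^2)$-regular, and concentration gives $\mathbb Ee^{c\delta^2}\le C$. The last claim follows from Lemma 5. ∎

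### D. The factor containing the entries

We represent the Hermite moments of $A$ by a tame vector, which is possible even when $a$ is discrete. Let complex numbers $m_{jk}$, with $j,k\ge0$ and $j+k\ge1$, satisfy $|m_{jk}|\le10^{-j-k}$. On the torus $|\zeta|=|\zeta'|=1$, the function

$$1+2\,\mathrm{Re}\sum_{j+k\ge1}m_{jk}\,\bar\zeta^{\,j}\bar\zeta'^{\,k}\tag{24}$$

is a probability density with values in $[1/2,3/2]$. Under it $\mathbb E\,\zeta^j\zeta'^k=m_{jk}$.

Let $g,g'$ be independent standard complex Gaussians, and put $\eta_{jk}=\mathbb E(a+ig)^j(\bar a+i\bar g)^k$. By (6),

$$\eta_{jk}=0\ \ (1\le j+k\le2),\qquad\eta_{22}=\mathbb E|a|^4-2,\qquad|\eta_{jk}|\le(C\Lambda\sqrt{j+k})^{j+k}.$$

Also $\mathbb E|g|^j|g'|^k\ge(c\sqrt{j+k})^{j+k}$. For a large absolute constant $C_1$ we may therefore take

$$m_{jk}=\frac{\eta_{jk}}{(C_1\Lambda)^{j+k}\,\mathbb E|g|^j|g'|^k}$$

in (24). Let the pairs $(Y^+_{pq},Y^-_{qp})$ be independent copies of $(|g|\zeta,|g'|\zeta')$, where $(\zeta,\zeta')$ is independent of $g,g'$. Then $H_d(\nu_A)=\Pi\,\mathbb E(C_1\Lambda Y)^{\otimes d}$.

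Each pair has a density between $1/2$ and $3/2$ with respect to a standard Gaussian. The Holley–Stroock lemma and tensorisation give the logarithmic Sobolev inequality [20]. Each matrix $Y^\pm$ has independent centred sub-Gaussian entries, so $\mathbb E\|Y^\pm\|_{\rm op}\le C\sqrt N$ [21]. Hence $Y$ is tame.

To bound $\mathbb E\tau_\omega(Y)$ we expand it over closed walks of length $\ell$, as in Wigner's moment method. A walk contributes only if each independent pair that it uses is used at least three times. Its number $v$ of vertices then satisfies $v\le\ell/3+1$. It also satisfies $v\le\ell/2$: for $\ell\ge4$ this follows from the first bound, and for $\ell=3$ the single edge must be a loop.

There are at most $\ell^\ell N^v$ walks with $v$ vertices, and each has expectation at most $(C\sqrt\ell)^\ell$ in modulus. So the mean is bounded for $\ell<12$. For $12\le\ell\le\ln N$ we have $v-\ell/2\le-\ell/12$, and the mean is at most $(C\ell^{3/2}N^{-1/12})^\ell\le C^\ell$.

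Lemma 6 with $B=1$, together with (21), now gives

$$\|T_{\rho_1}\nu_A\|_2\le C\qquad\text{for }\rho_1=c_1/\Lambda,\tag{25}$$

where $c_1>0$ is a small absolute constant.

### E. The factor containing the eigenvalues

The next lemma, proved in Appendix B, shows that a bounded symmetric polynomial of low degree is controlled by power sums.

**Lemma 7.** *Let $q(\mathbf u,\mathbf v)$ be a polynomial of degree at most $\ell\le N$, symmetric in the pairs $(u_i,v_i)$, $1\le i\le N$. Suppose that $|q|\le M$ on the closed unit polydisk. Then, for any two points of the polydisk,*

$$|q(\mathbf u,\mathbf v)-q(\mathbf u',\mathbf v')|\le C^\ell\frac MN\Big(1+\max_{j+k\le\ell}\Big|\sum_i\big(u_i^jv_i^k-u_i'^jv_i'^k\big)\Big|\Big).$$

Consider the Gaussian vector

$$Y(\mathbf u,\mathbf v)=\big(7\sqrt N\,\mathrm{diag}\,\mathbf u+W+iG,\ \ 7\sqrt N\,\mathrm{diag}\,\mathbf v+W^*+iG^*\big).\tag{26}$$

It is tame on the unit polydisk, and $H_d(\nu_{\mathbf z})=\Pi\,\mathbb EY(\mathbf z/7,\bar{\mathbf z}/7)^{\otimes d}$.

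For $\ell\le N$, put $q_\omega(\mathbf u,\mathbf v)=\mathbb E\tau_\omega(Y(\mathbf u,\mathbf v))$. This is a polynomial of degree at most $\ell$. It is symmetric on the set $\mathbf v=\bar{\mathbf u}$, because $\nu_{\mathbf z}$ is symmetric, and hence it is symmetric identically. By (23), $|q_\omega|\le NC^\ell$ on the polydisk.

We need one point at which $q_\omega$ is small. Let $G'$ be an independent copy of $G$. The vector $\hat G'+i\hat G$ is tame and its traces have mean zero. Conditioning on the spectrum of $G'$ and using (23) gives $\mathbb E_0|q_\omega(\mathbf z/7,\bar{\mathbf z}/7)|^2\le C^\ell$. Moreover $\mathbb E_0\mathcal B\le C$ by Proposition 4, and $\mathbb P_0(\max_i|z_i|>6)\le Ne^{-N}\le1/e$ by (14). Hence there is a point $\mathbf z'$ with

$$\max_i|z_i'|\le6,\qquad\mathcal B(\mathbf z')\le C,\qquad|q_\omega(\mathbf z'/7,\bar{\mathbf z}'/7)|\le C^\ell.$$

Now take any $\mathbf z$, and put $u_i=u(z_i)$ and $B=1+2\mathcal B(\mathbf z)$. Comparing with $\mathbf z'$ by Lemma 7, and using (10), we obtain $|q_\omega(\mathbf u,\bar{\mathbf u})|\le C^\ell\sqrt B$. The difference $Y_*=Y(\mathbf z/7,\bar{\mathbf z}/7)-Y(\mathbf u,\bar{\mathbf u})$ is deterministic, and $\|Y_*\|^2\le2N\sum_{|z_i|>6}|z_i|^2\le B$. Lemma 6 and (21) give

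$$\|T_{\rho_2}\nu_{\mathbf z}\|_2^2\le Ce^{C\rho_2^2\mathcal B(\mathbf z)}\qquad(0\le\rho_2\le c).\tag{27}$$

*Proof of Theorem 2.* Take $\rho_2=2s\Lambda/c_1$, which is admissible in (27) when $c_0$ is small. Then (20), (25) and (27) prove (a).

In (b) and (c), the ratio of the two quantities compared is $\mathbb E_{\mathbb Q}h$, with $\mathbb Q$ as in Proposition 4. Choose $c_0$ so that $|\ln h|\le C+c\mathcal B$, with the constant $c$ of that proposition. The upper bound is then immediate. For the lower bound, Jensen's inequality gives

$$\ln\mathbb E_{\mathbb Q}h\ge-C-c\,\mathbb E_{\mathbb Q}\mathcal B\ge-C-\ln\mathbb E_{\mathbb Q}e^{c\mathcal B}.\qquad∎$$

## III. The limit of large $N$

From now on $D$ is the disk of radius $r$, $R=Nr^2$, and constants may depend on $r$.

By Kostlan's theorem [22], under $\mathbb P_{\mu1_D}$ the set $\{N|z_i|^2\}$ has the law of a set of independent variables $\Gamma_1,\dots,\Gamma_N$. The density of $\Gamma_k$ is proportional to $t^{k-1}e^{-t+\mu1_{t\le R}}$. For $\mu=0$, put $L_k=\mathrm{Prob}(\Gamma_k\le R)$ and $M_k=1-L_k$. Thus $L_k$ is the probability that a Poisson variable of mean $R$ is at least $k$.

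For $1\le k\le N$ we have the standard Poisson bounds

$$\begin{gathered}L_k\le e^{-(k-R)^2/2k}\ \ (k\ge R),\qquad M_k\le e^{-(k-R)^2/2R}\ \ (k\le R),\\ \min(L_k,M_k)\ge e^{-C[1+(k-R)^2/N]}.\end{gathered}\tag{28}$$

The first two are Chernoff bounds. The last follows from Stirling's formula, summed over up to $\sqrt N$ values next to $k$. When $|k-R|=o(N)$, the same computation improves its exponent to $-(1+o(1))(k-R)^2/2R-C(1+|k-R|/\sqrt N)$.

### A. Typical and intermediate fluctuations

We prove Theorem 1(b). It suffices to treat sequences along which $x$, and hence $\mu$, converges. The expansion (3) can be differentiated, by Cauchy's formula. It shows that $\mu_K-\mu\to0$. It also shows that, under $\mathbb P_{\mu1_D}$, the count has mean $K+O(1)$ and variance $\sqrt{2N}\,r\chi''(\mu)+O(1)$. Now

$$P_r^0(K,N)=e^{-\mu K}\,\mathbb E_0e^{\mu N_r}\;\mathbb P_{\mu1_D}(N_r=K).$$

A Bernoulli sum whose variance diverges satisfies the local central limit theorem [23]. This gives (8) for $P_r^0$, with $\kappa_4=0$.

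With $\mathbb Q=\mathbb P_0(\,\cdot\,|N_r=K)$, it remains to show that

$$\mathbb E_{\mathbb Q}h=e^{\kappa_4(m_2^2+m_4)/2}+o(1),\qquad m_2=-\mu r^2,\quad m_4=2\mu r^2(1-r^2).\tag{29}$$

*Step 1: expansion in traces.* Let $\nu_{\mathbb Q}=\mathbb E_{\mathbb Q}\nu_{\mathbf z}$. By (18) and (19),

$$\mathbb E_{\mathbb Q}h=\sum_{d\ge0}\frac{s^d}{d!}\langle H_d(\nu_A),H_d(\nu_{\mathbb Q})\rangle.\tag{30}$$

The $d$-th term is at most $2^{-d}\|f_1\|_2\,\mathbb E_{\mathbb Q}\|f_2\|_2\le C2^{-d}$ in modulus, by (25), (27) and Proposition 4. So we may pass to the limit term by term.

Put $Y=s(\hat A+i\hat G)$, and $Y'=Y(\mathbf z/7,\bar{\mathbf z}/7)$ with $\mathbf z\sim\mathbb Q$. For $\sigma\in S_d$ and $\varepsilon\in\{+,-\}^d$, let $\tau_{\sigma,\varepsilon}$ be the product of the traces $\tau_\omega$ whose words are read from $\varepsilon$ along the cycles of $\sigma$.

For each $\varepsilon$, the invariant tensors are spanned by the permutation operators. After normalisation by $N^{-d/2}$, their Gram matrix tends to the identity. The $d$-th term of (30) is therefore

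$$\frac1{d!}\sum_{\sigma,\varepsilon}\mathbb E\tau_{\sigma,\varepsilon}(Y)\,\overline{\mathbb E\tau_{\sigma,\varepsilon}(Y')}+o(1),\tag{31}$$

provided these expectations are bounded. For $Y$ this is shown in Step 2. For $Y'$, note that by (22) each fixed trace of a $(C,B)$-regular vector is bounded by a polynomial in $B$. Lemma 6 and Proposition 4 then bound all moments of $\tau_\omega(Y')$.

*Step 2: the traces of $Y$.* Write $\tau_2=\tau_{+-}$ and $\tau_4=\tau_{+-+-}$. Expand $\mathbb E\tau_{\sigma,\varepsilon}(Y)$ over collections of closed walks. As in Section II D, a connected component with $\ell$ steps has $v\le\min(\ell/2,\ell/3+1)$ vertices. So the expectation is bounded, and only collections with $v=\ell/2$ in every component survive the limit.

Equality requires $\ell=4$ or $\ell=6$. The case $\ell=6$ would be a tree with two edges, each traversed three times, which is impossible for closed walks. In the case $\ell=4$, a single edge is traversed twice in each direction, and all four factors come from one independent pair. Such a component is either one trace $\tau_4$ or two traces $\tau_2$. Each contributes $s^4\eta_{22}=\kappa_4$ in the limit. Hence

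$$\mathbb E\,\tau_2(Y)^{2\alpha}\,\tau_4(Y)^\beta\to(2\alpha-1)!!\,\kappa_4^{\alpha+\beta},\tag{32}$$

and the expectations of all other products of traces tend to zero.

*Step 3: the shift of the moduli.* We claim that $\mathbf z\sim\mathbb Q$ and $\mathbf z'\sim\mathbb P_0$ can be coupled so that, for $j=1,2$,

$$\sum_i|z_i|^{2j}-\sum_i|z_i'|^{2j}+j\mu r^{2j}\to0\quad\text{in probability}.\tag{33}$$

Put $\varphi=\mu_K1_D$ and $I=\{k:|k-R|\le N^{3/5}\}$. Recall that $\mathbb Q$ is $\mathbb P_\varphi$ conditioned on an event of probability at least $cN^{-1/4}$.

Consider the event that every $\Gamma_k$ with $k\notin I$ lies on the same side of $R$ as $k$. By (28) it has probability $1-o(1)$ under both $\mathbb Q$ and $\mathbb P_0$. Given this event, these variables have the same law under both measures. So they can be coupled to agree with probability $1-o(1)$.

The sum $\sum_{k\in I}(\Gamma_k/N)^j$ has variance $O(N^{-2/5})$ under $\mathbb P_\varphi$ and under $\mathbb P_0$. Since $N^{-2/5}N^{1/4}\to0$, it concentrates at its $\mathbb P_\varphi$-mean under $\mathbb Q$ as well.

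To compare the two means, put $Z_k=1+(e^{\mu_K}-1)L_k$. Then $\mathbb E_\varphi\Gamma_k^j=(Z_{k+j}/Z_k)\,\mathbb E_0\Gamma_k^j$. Across $I$, the sequence $Z_k$ moves monotonically from $e^\mu+o(1)$ to $1+o(1)$, in steps of size $O(N^{-1/2})$. The difference of the means is therefore

$$(r^{2j}+o(1))\sum_{k\in I}\Big(\frac{Z_{k+j}}{Z_k}-1\Big)=-j\mu r^{2j}+o(1).$$

This proves (33).

*Step 4: the traces of $Y'$.* Let $y=\sqrt N\,\mathrm{diag}\,\mathbf z+W$. Averaging over $G$ by Wick's formula turns $N\tau_2(Y')$ into $\mathrm{tr}\,yy^*-N^2$. It turns $N^2\tau_4(Y')$ into $\mathrm{tr}(yy^*)^2-4N\,\mathrm{tr}\,yy^*+2N^3$. Averaging next over $W$ gives the conditional means

$$q_2(\mathbf z)=\sum_i|z_i|^2+\text{const},\qquad q_4(\mathbf z)=\sum_i|z_i|^4-\Big(2+\frac2N\Big)\sum_i|z_i|^2+\text{const}.$$

In the coupling (33), $q_2(\mathbf z)-q_2(\mathbf z')-m_2$ and $q_4(\mathbf z)-q_4(\mathbf z')-m_4$ therefore tend to zero in probability.

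Each joint central moment of $(\tau_2,\tau_4)$ for the vector (26) is a symmetric polynomial in $(\mathbf u,\mathbf v)$ of fixed degree. It is bounded on the polydisk, by (23) and the equivalence of moments of Gaussian polynomials of fixed degree. The variables $\mathcal B(\mathbf z)$ and $\mathcal B(\mathbf z')$ are tight, so in particular outliers are absent with probability $1-o(1)$. By Lemma 7, the central moments at $\mathbf z$ and at $\mathbf z'$ differ by $o(1)$ in probability.

The moment bounds of Step 1 give uniform integrability. It follows that

$$\mathbb E\,(\tau_2(Y')-m_2)^\alpha(\tau_4(Y')-m_4)^\beta=\mathbb E\,(\tau_2^\alpha\tau_4^\beta)(\hat G'+i\hat G)+o(1).$$

The expectation on the right vanishes unless $\alpha=\beta=0$, because $H_d(\gamma)=0$ for $d\ge1$. Thus $\mathbb E\,\tau_2(Y')^\alpha\tau_4(Y')^\beta=m_2^\alpha m_4^\beta+o(1)$.

*Step 5: summation.* Exactly $d!/[(2\alpha)!\,\beta!\,2^\beta]$ pairs $(\sigma,\varepsilon)$ give the product $\tau_2^{2\alpha}\tau_4^\beta$. Inserting (32) and Step 4 into (30) and (31), we find

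$$\mathbb E_{\mathbb Q}h=\sum_{\alpha,\beta\ge0}\frac{(2\alpha-1)!!}{(2\alpha)!\,\beta!\,2^\beta}\,\kappa_4^{\alpha+\beta}m_2^{2\alpha}m_4^\beta+o(1).$$

This is (29), and Theorem 1(b) follows. ∎

The typical regime is contained in (8). Since $\Psi_I(x)=\sqrt{\pi/2}\,x^2+O(x^4)$, for $\Delta=o(N^{3/8})$ we obtain the local Gaussian law

$$P_r(K,N)=\frac{1+o(1)}{\sqrt{2\pi V}}\,e^{-\Delta^2/2V},\qquad V=r\sqrt{N/\pi}.$$

### B. Atypical fluctuations

*Proof of Theorem 1(a).* By (13) it is enough to show that $|\mu_K|\le C(1+\Delta^2/N)$.

Under the tilt $\mu1_D$, the Bernoulli parameters are $e^\mu L_j/(M_j+e^\mu L_j)$. The sums $\sum_{j\le k}M_j$ and $\sum_{j>k}L_j$ are bounded by the mean distance from $k$ to the Poisson variable, hence by $|k-R|+\sqrt N$. Since $L_j$ decreases with $j$, for $\mu\ge0$ we get

$$\mathbb E_{\mu1_D}N_r\ge k-e^{-\mu}\frac{|k-R|+\sqrt N}{L_k},\qquad\mathbb E_{-\mu1_D}N_r\le k+e^{-\mu}\frac{|k-R|+\sqrt N}{M_{k+1}}.$$

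Let $n=\lceil\Delta+\sqrt N\rceil$. If $n\le K\le N-n$, take $k=K+n$ in the first inequality and $k=K-n$ in the second. By (28), both error terms are at most $n$ when $\mu=C(1+n^2/N)$. Hence $|\mu_K|\le\mu$.

Otherwise $n\ge cN$. Take $k=N$ in the first inequality and $k=0$ in the second. For $\mu=CN$ both error terms are at most $1/2$, so $|\mu_K|\le CN\le Cn^2/N$. ∎

*Proof of Theorem 1(c).* In this range $1+\Delta^4/N^2=o(\Delta^3/N)$. By (7) it suffices to check (9) for $P_r^0$. This is the known cubic tail [1, 3, 4], and we include the short verification for point probabilities.

Let $K>R$ and $\mu=\Delta^2/2R$. Keeping a single configuration for the lower bound, and using Chernoff's inequality for the upper bound, we have

$$\prod_{k\le K}L_k\prod_{k>K}M_k\le P^0_r(K,N)\le e^{-\mu\Delta}\prod_{k>R}(1+e^\mu L_k).$$

By (28) and the refinement stated after it, the logarithm of the left side is at least

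$$-(1+o(1))\sum_{R<k\le K}\frac{(k-R)^2}{2R}-O\Big(\frac{\Delta^2}{\sqrt N}\Big)=-(1+o(1))\frac{\Delta^3}{6R}.$$

By (28), the logarithm of the right side is at most

$$-\mu\Delta+(1+o(1))\int_0^\Delta\Big(\mu-\frac{t^2}{2R}\Big)dt=-(1+o(1))\frac{\Delta^3}{6R}.$$

For $K<R$ the roles of $L_k$ and $M_k$ are exchanged, and rounding $R$ costs a negligible factor $e^\mu$. ∎

## IV. Conclusions and outlook

For the matrices (5) and (6), the Gaussian regime, the intermediate regime and the cubic tail of $N_r$ have the same rates as in the Ginibre ensemble. The entry law first affects the probabilities at deviations of order $\sqrt N$, through the explicit factor in (8). By Theorem 2(b), the cumulant generating function of the count in any Borel set differs from the Ginibre one by $O(1+\mu^2)$ for all real $\mu$.

The main restriction is that $s\Lambda$ must be small. This is needed for Lemma 5 and for the integrability of $e^{C(s\Lambda)^2\mathcal B}$. Our class of entry laws is therefore narrower than the one for which the variance is known [12], and it is natural to ask whether (8) holds without a large Gaussian component.

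For deviations of order $N$, the bound (7) controls the rate only up to $O((K/N-r^2)^4)$, and we do not determine it. We have also not treated individual higher cumulants, which would call for a version of (12) with complex $\varphi$, or real matrices, for which Lemma 3 needs a Pfaffian substitute.

## Appendix A: The unitary integral

We prove Lemma 5. By scaling we may take $\Theta=1$. If $B\ge N^2/4$, then $\|Y\|^2\le18B$, and the bound $J(\rho Y)\le e^{\rho^2\|Y\|^2}$ suffices. Assume that $B<N^2/4$.

*Comparison with a Gaussian matrix.* Let $U$ be Haar distributed on $U(n)$. Let $\Xi$ be an $n\times n$ matrix of i.i.d. complex Gaussians of variance $e/n$. We claim that, as quadratic forms,

$$\mathbb E\,U^{\otimes d}\otimes\bar U^{\otimes d'}\le\mathbb E\,\Xi^{\otimes d}\otimes\bar\Xi^{\otimes d'}.\tag{A1}$$

Both sides vanish unless $d=d'$. In that case the left side is the projection onto the span of the permutation tensors $R_\sigma$, $\sigma\in S_d$. By Wick's formula the right side is $(e/n)^d\sum_\sigma|R_\sigma\rangle\langle R_\sigma|$.

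The nonzero eigenvalues of this sum are those of the Gram matrix $n^{\#\mathrm{cycles}(\sigma^{-1}\sigma')}$. They are the products $\prod_{(i,j)\in\lambda}(n+j-i)$ over Young diagrams $\lambda$ with $d$ boxes and at most $n$ rows [24]. A column of height $k$ contributes at least $n(n-1)\cdots(n-k+1)\ge(n!)^{k/n}\ge(n/e)^k$. So every nonzero eigenvalue is at least $(n/e)^d$, which proves (A1).

*Removing the large singular values.* Let $E$ be spanned by the left and right singular vectors of $Y_1^\pm$ whose singular values exceed $\sqrt N$. Then $\dim E\le2B/N\le N/2$. Write $Y$ in blocks $Y_{11},Y_{12},Y_{21},Y_{22}$ along $E\oplus E^\perp$. The large singular part of $Y_1$ lies in the first block, so the other three blocks have operator norm at most $2\sqrt N$.

Let $P$ be the projection onto $E^\perp$. Then $\|Y_0-PY_0P\|^2\le4N\dim E\le8B$. It follows that $\|Y-PYP\|\le4\sqrt B$ and $\|PYP-Y_0\|\le4\sqrt B$. By (22),

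$$|\tau_\omega(PYP)|\le(1+4\ell\,2^{\ell-1})\sqrt B\le5^\ell\sqrt B.\tag{A2}$$

*The Gaussian integral.* Let $n=\dim E^\perp\ge N/2$. Restricting the average in (21) to the subgroup $1\oplus U(n)$ enlarges the projection $\Pi$, so it increases $J$. Under this subgroup, $\mathbb V^{\otimes d}$ is an orthogonal sum of tensor spaces of the kind appearing in (A1). Applying (A1) in each of them and summing over $d$ gives

$$J(\rho Y)\le\mathbb E\exp\Big[\rho^2\big(\|Y_{11}\|^2+\langle\Xi,\alpha\rangle+\langle\beta,\Xi\rangle+\langle\mathcal M\Xi,\Xi\rangle\big)\Big],$$

where

$$\alpha=\sum_\pm Y_{21}^\pm(Y_{21}^\pm)^*,\qquad\beta=\sum_\pm(Y_{12}^\pm)^*Y_{12}^\pm,\qquad\mathcal M\Xi=\sum_\pm(Y_{22}^\pm)^*\,\Xi\,Y_{22}^\pm.$$

Here $\|\alpha\|,\|\beta\|\le C\sqrt{NB}$ and $\|\mathcal M\|_{\rm op}\le8N$. Put $t=e\rho^2/n\le2e\rho^2/N$. For small $\rho$ we have $t\|\mathcal M\|_{\rm op}\le1/2$. The integral then converges absolutely, which justifies the summation over $d$. Its value is

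$$\frac{\exp\big[\rho^2\|Y_{11}\|^2+\rho^2t\,\langle(1-t\mathcal M)^{-1}\beta,\alpha\rangle\big]}{\det(1-t\mathcal M)}.$$

The exponent is at most $C\rho^2B$ in modulus. By (A2),

$$\mathrm{tr}\,\mathcal M^\ell=N^\ell\sum_{\omega\in\{+,-\}^\ell}|\tau_\omega(PYP)|^2\le(50N)^\ell B.$$

Hence $-\ln\det(1-t\mathcal M)=\sum_{\ell\ge1}t^\ell\,\mathrm{tr}\,\mathcal M^\ell/\ell\le C\rho^2B$ for $\rho\le c$. ∎

## Appendix B: Symmetric polynomials

We prove Lemma 7. Let $\alpha=\{(j_1,k_1),\dots,(j_p,k_p)\}$ run over the multisets of nonzero pairs of total degree at most $\ell$. There are at most $C^\ell$ of them. Let $e_\alpha$ be the average of $\prod_{t\le p}u_{i_t}^{j_t}v_{i_t}^{k_t}$ over distinct indices $i_1,\dots,i_p$. By symmetry, $q=\sum_\alpha c_\alpha e_\alpha$.

Sample the pairs $(u_i,v_i)$ independently from the density (24). Then $\mathbb Eq=\sum_\alpha c_\alpha\prod_tm_{j_tk_t}$. This polynomial in the $m_{jk}$ is therefore bounded by $M$ whenever $|m_{jk}|\le10^{-j-k}$. Cauchy's estimate gives $|c_\alpha|\le10^\ell M$.

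On the polydisk, comparing sampling with and without replacement gives

$$\Big|e_\alpha-\prod_{t\le p}\frac1N\sum_iu_i^{j_t}v_i^{k_t}\Big|\le\frac{\ell^2}N.$$

The product has at most $\ell$ factors, each of modulus at most one. Between two points it therefore changes by at most $\ell/N$ times the largest change of a power sum. Multiplying by $|c_\alpha|$ and summing over $\alpha$ proves the lemma. ∎

## References

[1] B. Lacroix-A-Chez-Toine, J. A. Monroy Garzón, C. S. Hidalgo Calva, I. Pérez Castillo, A. Kundu, S. N. Majumdar and G. Schehr, *Intermediate deviation regime for the full eigenvalue statistics in the complex Ginibre ensemble*, arXiv:1904.01813.

[2] R. Allez, J. Touboul and G. Wainrib, J. Phys. A **47**, 042001 (2014).

[3] B. Jancovici, J. L. Lebowitz and G. Manificat, J. Stat. Phys. **72**, 773 (1993).

[4] M. Fenzl and G. Lambert, *Precise deviations for disk counting statistics of invariant determinantal processes*, arXiv:2003.07776.

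[5] C. Charlier, *Asymptotics of determinants with a rotation-invariant weight and discontinuities along circles*, arXiv:2109.03660.

[6] L. Charles and B. Estienne, Commun. Math. Phys. **376**, 521 (2020).

[7] J. Marzo, L. D. Molag and J. Ortega-Cerdà, *Universality for fluctuations of counting statistics of random normal matrices*, arXiv:2508.04386.

[8] K. Noda, *Asymptotics for partition functions of random normal matrix models with singularities*, arXiv:2609.25307.

[9] S.-S. Byun and Y.-W. Lee, *Disc counting statistics of the real Ginibre ensemble*, arXiv:2608.23156.

[10] T. Tao and V. Vu, *Random matrices: Universality of local spectral statistics of non-Hermitian matrices*, arXiv:1206.1893.

[11] G. Cipolloni, L. Erdős and O. Kolupaiev, *The eigenvalues of i.i.d. matrices are hyperuniform*, arXiv:2602.17628.

[12] G. Cipolloni, L. Erdős and O. Kolupaiev, *Perimeter law for eigenvalues of complex i.i.d. matrices*, arXiv:2612.33225.

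[13] G. Cipolloni, L. Erdős and D. Schröder, *Central limit theorem for linear eigenvalue statistics of non-Hermitian random matrices*, arXiv:1912.04100.

[14] D. Kunisky, C. Moore and A. S. Wein, *Tensor cumulants for statistical inference on invariant distributions*, Proc. FOCS (2024).

[15] C. Borell, Math. Z. **180**, 225 (1982).

[16] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices* (AMS, 2011); A. Hardy, *Polynomial ensembles and recurrence coefficients*, arXiv:1709.01287, Section 4.

[17] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Probab. Surv. **3**, 206 (2006).

[18] J. N. Darroch, Ann. Math. Statist. **35**, 1317 (1964).

[19] P. J. Forrester, *Log-Gases and Random Matrices* (Princeton, 2010), Chapter 15.

[20] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001), Chapter 5.

[21] R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018), Section 4.4.

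[22] E. Kostlan, Linear Algebra Appl. **162–164**, 385 (1992).

[23] P. J. Forrester and J. L. Lebowitz, *Local central limit theorem for determinantal point processes*, arXiv:1311.7126.

[24] A.-A. A. Jucys, Rep. Math. Phys. **5**, 107 (1974); B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).
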